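# From Matrix Harmonic Means to Asymptotically Optimal Metric Uncertainty Relations and Information Locking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locking scheme hides an $n$-bit message in a quantum state using a key that takes only $t$ values. In the definition of Fawzi, Hayden and Sen, the key permits perfect decoding. The leakage is the largest total variation distance, over all measurement outcomes, between the posterior and the prior of the message. For long uniform messages, the best leakage was known to lie between orders $1/t$ and $1/\sqrt t$. We ask for its exact value, and whether Haar-random encodings can be beaten or matched by simpler ones.

We show that for messages of integer min-entropy $\ell$, the optimal leakage is $\min\{1,\sqrt{2^{n-\ell}/t}\}$ up to an additive $2^{(1-\ell)/2}$. Likewise, the optimal error of a metric uncertainty relation tends to $1/\sqrt t$ as the number of outcomes grows. For fixed $t$, BB84 states on $O(n^2)$ qubits come within any fixed accuracy of these values. The same schemes are asymptotically optimal for every Lipschitz $f$-divergence on uniform messages. With longer ciphertexts, a bounded quantum memory costs no additional key. Moreover, $m<t$ independently designed blocks can share one key with error arbitrarily close to $\sqrt{m/t}$, which is asymptotically optimal for uncertainty relations when $m$ divides $t$. Our constructions use random permutations and are not computationally efficient.

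## 1. Introduction

A quantum state cannot determine the outcomes of several incompatible measurements at once. Information locking [DiVincenzo et al. 2004] turns this fact into a cipher. The sender encodes a message in one of $t$ bases, and an eavesdropper who must measure before learning the basis gains little information. Fawzi, Hayden and Sen [2013] proved that $t$ need not grow with the length of the message. Their tool is the *metric uncertainty relation*: a family of $t$ measurements whose outcomes, on every state, are on average $\epsilon$-close to uniform.

For a uniform message, their key has about $2\log(1/\epsilon)$ bits. Their lower bound comes from guessing the key and is about $\log(1/\epsilon)$ bits. Adamczak [2017] reduced the upper bound to $2\log(1/\epsilon)+O(1)$. He showed that the factor of two is necessary for uncertainty relations and for locking in Hellinger distance, and left it open for locking in total variation.

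Both upper bounds use Haar-random unitaries, which suggests a finer question. Suppose the key has two bits and the message is very long. What is the smallest possible leakage, and which ciphertexts reach it? The answer turns out to be $1/2$, and unentangled qubits come arbitrarily close.

### 1.1. Our results

Our first result is a lower bound that does not depend on the size or structure of the ciphertext. Every locking scheme with $t$ keys and a uniform $n$-bit message leaks at least
$$\frac1{\sqrt t}-2^{(1-n)/2}.$$
It follows from a statement about measurements of bounded total rank (Theorem 2.2), which also applies to metric uncertainty relations. The bound plays the role that the Alon–Boppana bound [Nilli 1991] plays for expanders: its leading constant is exact, and random objects approach it.

Our second result matches this bound. Take any $t$ approximately unbiased bases and relabel their vectors at random. We show that the squared fidelities of the $t$ outcome distributions to uniform fall short of $1$ by at most $1+\delta$ in total (Theorem 2.5). A state that fixes one of the $t$ outcomes already uses almost all of this allowance. The bases can be products of computational and Hadamard bases, so the ciphertext consists of BB84 states.

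Together, the two results determine the optimal leakage for every large integer min-entropy (Theorem 3.2). For long uniform messages, they also determine it for every Lipschitz $f$-divergence (Theorem 3.3).

The construction rests on a lower bound for a random operator in terms of matrix harmonic means (Theorem 2.4). Allowing matrices of very large dimension has two consequences.

- The error is unchanged if the adversary keeps $q$ qubits, provided the ciphertext has $C(n+q)^2$ qubits, where $C$ depends on $t$ and $\delta$. The general reduction of Fawzi, Hayden and Sen multiplies the error by $O(2^q)$.
- A single key can serve $m<t$ blocks, each with its own public permutations and $C(mn+q)^2$ qubits, with error $\sqrt{(m+\delta)/t}$. Their parallel composition uses $m$ independent keys and adds the errors.

| | Leakage | Ciphertext (qubits) | Product states | Efficient |
|---|---|---|---|---|
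| Fawzi et al., lower bound | $\ge 1/t-2^{-n}$ | any | | |
| Fawzi et al. | $O(\sqrt{\log t/t})$ | $n+O(\log t)$ | no | no |
| Fawzi et al. | $\epsilon$, with $t=\mathrm{poly}(n/\epsilon)$ | $O(n)$ | yes | yes |
| Adamczak | $O(1/\sqrt t)$ | $n+O(\log t)$ | no | no |
| Theorem 3.2, lower bound | $\ge 1/\sqrt t-2^{(1-n)/2}$ | any | | |
| Theorem 3.2 | $\sqrt{(1+\delta)/t}$ | $n+O_{t,\delta}(1)$ | no | no |
| Theorem 3.2 | $\sqrt{(1+\delta)/t}$ | $O_{t,\delta}(n^2)$ | yes | no |

*Table I. Locking a uniform $n$-bit message with $t$ keys.*

The sharp constant concerns the worst measurement outcome. For leakage averaged over outcomes, we determine the optimum for long uniform messages only within a factor of two. That lower bound also allows decoding errors (Theorem 3.4).

### 1.2. Related work

Free probability describes the limiting behaviour of Haar-random subspaces and measurements [Belinschi et al. 2012; Collins and Male 2014]. Bordenave and Collins [2023] treat Haar unitaries with large matrix coefficients and apply this to tensor products. We handle several blocks in the same way. The value that we obtain for Haar unitaries is the one this theory predicts. Our point is that no scheme does better and that BB84 states do as well.

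Anderson and Farrell [2014] showed that Hadamard matrices with a little added randomness give asymptotic freeness. Kunisky [2023] proved the limiting spectral distribution of random subsets of incoherent tight frames, conjectured by Haikin, Zamir and Gavish [2017]. We need more than a limiting distribution: we must control the extreme eigenvalue, with matrix weights and a very small failure probability. Our proof borrows subordination from free probability [Biane 1998] and the decoupling argument of random paving [Bourgain and Tzafriri 1991; Tropp 2008]. The lower bound uses low-rank resolvent updates, a standard device in random matrix theory.

Related extremal questions about joint measurability are studied by Bluhm, Lancien and Nechita [2025] and by Designolle and Farkas [2026].

### 1.3. Notation and basic facts

We write $[t]=\{0,\dots,t-1\}$ and take logarithms in base two. The trace distance is $\Delta$, and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We use that $\Delta\le\sqrt{1-F^2}$ and that $F(\cdot,\sigma)^2$ is concave. Scalars stand for multiples of the identity.

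The *harmonic mean* of a finite family of positive definite matrices is
$$\operatorname{hm}_a b_a=(\mathbf E_a\, b_a^{-1})^{-1},$$
where $a$ is uniform. For a state $\rho^{AQ}=\sum_a|a\rangle\langle a|\otimes\rho_a$, put $\Phi(\rho)=\max_\sigma F(\rho,\mathrm{unif}\otimes\sigma)^2$. Then
$$\Phi(\rho)=\inf\Big\{\sum_a\operatorname{tr}\rho_ab_a:\ \operatorname{hm}_ab_a\ge1\Big\}.\tag{1}$$
To see this, apply the formula $2F(\rho,\sigma)=\inf_{b>0}(\operatorname{tr}\rho b+\operatorname{tr}\sigma b^{-1})$ [Alberti 1983] to each block. The minimax theorem gives $2\sqrt\Phi=\inf_b(\sum_a\operatorname{tr}\rho_ab_a+\|\mathbf E_ab_a^{-1}\|)$. Optimizing the scale of $b$ gives (1).

## 2. Uncertainty relations

**Outline of the section.** Section 2.1 recalls the definitions, Section 2.2 proves the lower bound, and Section 2.3 gives the matching constructions.

### 2.1. Background

For a unitary $U_k$ on $AB$, let $P_{k,a}=U_k^\dagger(|a\rangle\langle a|\otimes 1^B)U_k$ and $p_{k,\psi}(a)=\langle\psi|P_{k,a}|\psi\rangle$.

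**Definition 2.1 (Metric uncertainty relation [Fawzi et al. 2013]).** The *error* of $U_0,\dots,U_{t-1}$ on $A$ is $\max_\psi\frac1t\sum_k\Delta(p_{k,\psi},\mathrm{unif})$.

Orthonormal bases of $\mathbb C^d$ are *$\gamma$-MUBs* if vectors from different bases have overlap at most $d^{-\gamma/2}$. On $N\ge t$ qubits, choose $t$ disjoint sets of $\lfloor N/t\rfloor$ qubits, and let $V_k$ apply Hadamard gates to the $k$th set. These unitaries define $(1/t)$-MUBs consisting of BB84 states.

### 2.2. Metric uncertainty relations: lower bound

**Theorem 2.2 (Measurements of bounded total rank).** *Let $\{E_x\}_{x\in[M]}$ be a POVM on $\mathbb C^d$ with $\sum_x\operatorname{rank}E_x\le td$, where $t\ge1$ is real. Then some pure state has an outcome distribution $p$ with*
$$\Delta(p,\mathrm{unif})\ge\frac1{\sqrt t}-\sqrt{\frac2M}.$$

*Proof.* The idea is to pick a random set of outcomes and compute the expected trace of a resolvent in two ways.

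Let $\epsilon$ be the largest distance attained. Put $r_x=\operatorname{rank}E_x$ and $\bar E_x=E_x-1/M$. Let $\eta=1/\sqrt{2M}$ and $y=\epsilon+\eta$. If $y\ge1$ there is nothing to prove. Otherwise, let $\alpha=(1-y)/2$ and $\beta=(1+y)/2$, and let $\xi_x\in\{0,1\}$ be independent with mean $\alpha$.

For every $\xi$, the operator $S=\sum_x\xi_x\bar E_x$ satisfies $S\le\epsilon$. Hence $G=(y-S)^{-1}$ satisfies $0<G\le1/\eta$. Since $\sum_x\bar E_x=0$,
$$y\operatorname{tr}G-d=\operatorname{tr}SG=\sum_x(\xi_x-\beta)\operatorname{tr}\bar E_xG.\tag{2}$$

Fix $x$ and condition on the other variables. Let $\mu$ run over the eigenvalues of $G^{1/2}\bar E_xG^{1/2}$ when $\xi_x=0$. All of them are below $1$, and at most $r_x$ are positive. When $\xi_x=1$, the eigenvalues become $\mu/(1-\mu)$. So the conditional mean of the $x$th term of (2) is $\sum_\mu\theta(\mu)$, where
$$\theta(\mu)=\frac{\alpha^2\mu}{1-\mu}-\beta^2\mu=\frac{\alpha^2}{1-\mu}+\beta^2(1-\mu)-\alpha^2-\beta^2 .$$
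For $\mu>0$, we use $\theta(\mu)\ge-(\beta-\alpha)^2=-y^2$. For $\mu\le0$, we use
$$\theta(\mu)-y\Big(\beta|\mu|+\frac{\alpha|\mu|}{1+|\mu|}\Big)=\alpha\beta\Big(|\mu|-\frac{|\mu|}{1+|\mu|}\Big)\ge0 .$$
Writing $Z_-\ge0$ for the negative part of $Z$, we obtain
$$\mathbf E\,(\xi_x-\beta)\operatorname{tr}\bar E_xG\ \ge\ -y^2r_x+y\,\mathbf E\operatorname{tr}(G^{1/2}\bar E_xG^{1/2})_- .$$
Let $Q$ project onto the kernel of $G^{1/2}E_xG^{1/2}$, which has codimension $r_x$. Then
$$\operatorname{tr}(G^{1/2}\bar E_xG^{1/2})_-\ge\frac{\operatorname{tr}QG}M\ge\frac{\operatorname{tr}G-r_x/\eta}M .$$

Now sum over $x$ and compare with (2). The terms $y\,\mathbf E\operatorname{tr}G$ cancel, leaving $-d\ge-(y^2+y/(M\eta))\,td$. Therefore
$$\frac1t\le y^2+\frac y{M\eta}\le\Big(\epsilon+\sqrt{\frac2M}\Big)^2.\qquad\square$$

**Corollary 2.3 (Lower bound for uncertainty relations).** *Any $t$ unitaries have error at least $(1-\sqrt{2/d_A})/\sqrt t$ on $A$.*

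*Suppose further that $m$ divides $t$ and that $U_k=\bigotimes_{j=1}^mU^{(j)}_k$, where $U_k^{(j)}$ acts on $A_jB_j$ and each $A_j$ has $n$ qubits. Then the error on $A_1\cdots A_m$ is at least $(1-2^{(1-n)/2})\sqrt{m/t}$.*

*Remark.* Some dependence on $d_A$ is necessary. For $d_A=2$, anticommuting observables have error $1/(2\sqrt t)$; see [Wehner and Winter 2008].

*Proof.* Apply Theorem 2.2 to the POVM $\{P_{k,a}/t\}_{k,a}$, which has $td_A$ outcomes. For the second claim, split the keys into $m$ equal groups. In block $j$, prepare the state that the first claim provides for the $j$th group. Taking a marginal does not increase $\Delta$, so the product of these states gives the bound. $\square$

### 2.3. Metric uncertainty relations: existence

The main ingredient is the next theorem, which is proved in Appendix A. Informally, a state can defeat one basis, and on each of the others it must pay the harmonic mean of the weights.

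**Theorem 2.4 (Random labellings).** *For every integer $t\ge2$ and all $\gamma,\delta>0$, there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $r=\lfloor c\sqrt N\rfloor$, $n\le r$ and $D\le2^{2^r}$. Let $V_0,\dots,V_{t-1}$ define $\gamma$-MUBs on $N$ qubits, the first $n$ of which form $A$. Put $U_k=\pi_kV_k$, where the $\pi_k$ are independent uniform permutations of the computational basis.*

*Fix $D\times D$ matrices $0<b_{k,a}\le1$ and a number $h$ such that*
$$\sum_{k\ne k_0}\operatorname{hm}_ab_{k,a}\ge h\qquad\text{for every }k_0\in[t].$$
*Then $\sum_{k,a}b_{k,a}\otimes P_{k,a}\ge h-\delta$ with probability at least $1-\exp(-2^r)$.*

**Theorem 2.5 (Uncertainty relations from BB84 bases).** *Let $t>m\ge1$ and $\delta\in(0,1)$. There is $C=C(t,\delta)$ such that the following holds for all $n\ge1$, $q\ge0$ and $N\ge C(mn+q)^2$. There exist $N$-qubit unitaries $U^{(j)}_k$, for $1\le j\le m$ and $k\in[t]$, each consisting of Hadamard gates on some qubits followed by a permutation of the computational basis, with the property below.*

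*Take any state of the $m$ blocks and a $q$-qubit system $Q$. Apply $\bigotimes_jU_k^{(j)}$ and measure the first $n$ qubits of each block. Let $\rho_k$ be the joint state of the outcomes and $Q$. Then*
$$\sum_{k}\big(1-\Phi(\rho_k)\big)\le m+\delta.\tag{3}$$
*In particular, $\frac1t\sum_k\min_\sigma\Delta(\rho_k,\mathrm{unif}\otimes\sigma)\le\sqrt{(m+\delta)/t}$.*

*Proof.* We first reduce (3) to finitely many operator inequalities, and then remove the blocks one at a time.

Put $\kappa=\delta/(3t)$. Take a $(\kappa/3)$-net, in operator norm, of the matrices $0\le b\le1/\kappa$ on $Q$, and shift it by $2\kappa/3$. This gives a set $\mathcal N$ of size at most $(9/\kappa^2)^{4^q}$. Every such $b$ has some $b'\in\mathcal N$ with $b\le b'\le b+\kappa$, and all members of $\mathcal N$ lie between $\kappa/3$ and $2/\kappa$.

Write $a=(a_1,\dots,a_m)$. A *test* is a family $b_{k,a}\in\mathcal N$ with $\operatorname{hm}_ab_{k,a}\ge1/(1+\kappa)$ for every $k$. There are $\exp(O(2^{mn}4^q))$ tests. In (1), replace each $b$ by $(b^{-1}+\kappa)^{-1}$, which is at most $b$ and at most $1/\kappa$, and round up to $\mathcal N$. This produces a test, so
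$$\sum_k\Phi(\rho_k)\ge\min_{\text{tests}}\lambda_{\min}\Big(\sum_{k,a}b_{k,a}\otimes P^{(1)}_{k,a_1}\otimes\dots\otimes P^{(m)}_{k,a_m}\Big)-t\kappa.\tag{4}$$

Choose $U_k^{(j)}=\pi^{(j)}_kV_k$, with $V_k$ as in Section 2.1 and independent uniform permutations. Fix a test. For $\mathcal K\subseteq[t]$ and $0\le j\le m$, let
$$S_j(\mathcal K)=\sum_{k\in\mathcal K}\ \sum_{a_1,\dots,a_j}\big(\operatorname{hm}_{a_{j+1},\dots,a_m}b_{k,a}\big)\otimes P^{(1)}_{k,a_1}\otimes\dots\otimes P^{(j)}_{k,a_j}.$$
For $j\ge1$, condition on the first $j-1$ blocks and write $S_j(\mathcal K)=\sum_{k,a_j}B_{k,a_j}\otimes P^{(j)}_{k,a_j}$. For fixed $k$, the matrices $B_{k,a_j}$ are block diagonal with respect to the same projectors. Hence $\operatorname{hm}_{a_j}B_{k,a_j}$ is the $k$th term of $S_{j-1}(\mathcal K)$.

Apply Theorem 2.4 to the bases in $\mathcal K$, with the weights scaled by $\kappa/2$ and accuracy $\kappa^2/2$. Its conditions on $n$ and on $D=2^{q+(j-1)N}$ hold when $C$ is large. If $|\mathcal K|\ge2$, then except with probability $\exp(-2^r)$,
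$$\lambda_{\min}S_j(\mathcal K)\ge\min_{k_0\in\mathcal K}\lambda_{\min}S_{j-1}(\mathcal K\setminus\{k_0\})-\kappa .$$
For large $C$, a union bound gives this for all tests, all $j$ and all such $\mathcal K$ at once.

Since $S_0(\mathcal K)\ge|\mathcal K|/(1+\kappa)$, we get $S_m([t])\ge(t-m)/(1+\kappa)-m\kappa$. With (4), this proves (3). The last claim follows from $\Delta\le\sqrt{1-F^2}$ and concavity of the square root. $\square$

If entangled bases are allowed, a single block without memory needs only a constant number of extra qubits.

**Theorem 2.6 (Constant ancilla).** *For $t\ge2$ and $\delta\in(0,1)$, there is $n_B=n_B(t,\delta)$ such that, for every $n$, some $t$ unitaries on $n+n_B$ qubits satisfy (3) with $m=1$ and $q=0$.*

*Proof.* Choose the $U_k$ independently from the Haar measure and use (4). Fix one of the $\exp(O(2^n))$ scalar tests, and let $Z=\lambda_{\min}(\sum_{k,a}b_{k,a}P_{k,a})$.

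For each $k$, sort the eigenvalues of $\sum_ab_{k,a}P_{k,a}$, divide them into $2^{n_0}$ equal groups, and lower each to the minimum of its group. This does not increase $Z$. It raises the mean reciprocal by at most $3/(\kappa2^{n_0})$, which is at most $\kappa$ for a constant $n_0$.

Haar bases are $\frac12$-MUBs with probability tending to one, and their law is invariant under permutations. So for large $n_B$, Theorem 2.4 with $n_0$ in place of $n$ gives $Z\ge(t-1)/(1+2\kappa)-\kappa$ with probability at least $1/2$.

An $L$-Lipschitz function of independent Haar unitaries of dimension $d$, in the $\ell_2$ sum of Hilbert–Schmidt distances, deviates from its mean by $s$ with probability at most $2\exp(-\Omega(ds^2/L^2))$ [Adamczak 2017, Lemma 2.3]. Here $L\le4\sqrt t/\kappa$. Therefore $Z\ge(t-1)/(1+2\kappa)-2\kappa$ except with probability $\exp(-\Omega(2^{n+n_B}))$. For a large constant $n_B$, this holds for all tests at once, and (4) gives (3). $\square$

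## 3. Locking classical information

**Outline of the section.** After recalling the definition, we determine the optimal leakage in total variation (Section 3.2) and in other divergences (Section 3.3). Section 3.4 treats average leakage.

### 3.1. Background

**Definition 3.1 (Locking scheme [Fawzi et al. 2013]).** A *scheme* assigns a finite-dimensional state $\mathcal E(x,k)$ to each $x\in[2^n]$ and $k\in[t]$. For each $k$, the states of different messages have orthogonal supports. The key $K$ is uniform and independent of the message $X$. The scheme is *$(\ell,\epsilon)$-locking* if $\Delta(p_{X|I=i},p_X)\le\epsilon$ for every $X$ of min-entropy at least $\ell$ and every possible outcome $i$ of every measurement of $\mathcal E(X,K)$.

Let $\epsilon^*(n,\ell,t)$ be the infimum of $\epsilon$ over all schemes.

Put $M=2^n$, $\rho_x=\frac1t\sum_k\mathcal E(x,k)$ and $R=\sum_x\rho_x$. We restrict to the support of $R$ and call its dimension $d$. Orthogonality gives $\sum_x\operatorname{rank}\mathcal E(x,k)\le d$ for each $k$. Thus
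$$E_x=R^{-1/2}\rho_xR^{-1/2}\tag{5}$$
is a POVM of total rank at most $td$. For uniform $X$, a measurement operator proportional to $R^{-1/2}|\psi\rangle\langle\psi|R^{-1/2}$ produces the posterior $\langle\psi|E_x|\psi\rangle$.

### 3.2. The optimal leakage

**Theorem 3.2 (Optimal locking).** *For all integers $n,t\ge1$ and $0\le\ell\le n$,*
$$\min\Big\{1,\sqrt{2^{n-\ell}/t}\Big\}-2^{(1-\ell)/2}\ \le\ \epsilon^*(n,\ell,t)\ \le\ \min\Big\{1,\sqrt{2^{n-\ell}/t}\Big\}.$$
*For $t\ge2$ and $\delta\in(0,1)$, a single scheme has leakage at most $\sqrt{(1+\delta)2^{n-\ell}/t}$ for all $\ell$. Its ciphertext can be taken to be $O_{t,\delta}(n^2)$ qubits in BB84 states, or $n+O_{t,\delta}(1)$ qubits in general states.*

*Remark.* In other words, the optimal key length is $n-\ell+2\log(1/\epsilon)$ bits, up to the rounding of $t$ and a term that vanishes as $\epsilon2^{\ell/2}\to\infty$.

*Proof.* Put $\beta=2^{\ell-n}$. For the lower bound, let $T$ consist of the $2^\ell$ messages for which $\rho_x$ has the smallest rank. These ranks sum to at most $\beta td$.

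Suppose first that $\sum_{x\in T}\rho_x$ is invertible. Take $X$ uniform on $T$ and form the POVM (5) for these messages. Theorem 2.2 gives leakage at least $(\beta t)^{-1/2}-2^{(1-\ell)/2}$.

Otherwise, some $\psi$ is annihilated by every $\rho_x$ with $x\in T$, but not by some other $\rho_{x'}$. Take $X$ uniform on $T\cup\{x'\}$. The outcome $\psi$ identifies $x'$, so the leakage is at least $1-2^{-\ell}$.

For the upper bound, use the encoding $\mathcal E(x,k)=P_{k,x}/d_B$ of Fawzi, Hayden and Sen, with the unitaries of Theorem 2.5 or 2.6 for $m=1$ and $q=0$. In the first case, the sender draws $b$ uniformly and sends the BB84 state $V_k^\dagger\pi_k^{-1}|x,b\rangle$.

Consider a measurement operator $Y$. For uniform $X$, the posterior $p$ is the average over $k$ of the outcome distributions of the state $Y/\operatorname{tr}Y$. By (3) and concavity,
$$1-F(p,\mathrm{unif})^2\le(1+\delta)/t.\tag{6}$$
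A prior of min-entropy at least $\ell$ has the form $w_x/(\beta M)$ with $w_x\in[0,1]$. Its posterior is $w_xp(x)/\alpha$, where $\alpha=\sum_xw_xp(x)$. Let $F'$ be the fidelity between this prior and this posterior. Split each term $\sqrt{p(x)/M}$ with weights $w_x$ and $1-w_x$, and apply Cauchy–Schwarz twice:
$$F(p,\mathrm{unif})\le\sqrt{\alpha\beta}\,F'+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{\beta F'^2+1-\beta}.$$
Hence $1-F'^2\le(1+\delta)/(\beta t)$, which gives the stated leakage. Letting $\delta\to0$ bounds $\epsilon^*$. The case $t=1$ is trivial. $\square$

*Remark.* The general case of Theorem 2.5 also has a meaning for locking. Suppose $m$ independent uniform messages are sent in the $m$ blocks under one key, and the adversary keeps a classical outcome and $q$ qubits. Each outcome corresponds to a completely positive map, and we may apply the theorem to its transposed and normalized Choi matrix. Conditioned on any outcome, the messages are then $\sqrt{(m+\delta)/t}$-close to being uniform and independent of the key and the memory together.

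### 3.3. Other measures of leakage

For a convex Lipschitz function $f$ on $[0,\infty)$ and a distribution $p$ on $[M]$, let $D_f(p)=\frac1M\sum_xf(Mp(x))$. The next theorem shows that (6) is the best possible constraint for all these divergences at once.

**Theorem 3.3 (Universal optimality).** *Fix $t\ge2$ and a convex Lipschitz $f$. For a uniform $n$-bit message,*
$$\lim_{n\to\infty}\ \inf_{\text{schemes}}\ \sup_{\text{outcomes }i}D_f(p_{X|I=i})=\sup\Big\{D_f(\nu):F(\nu,\mathrm{unif})^2\ge1-\frac1t\Big\},$$
*where $\nu$ ranges over distributions on all finite sets. The schemes of Theorem 3.2 approach this value as $n\to\infty$ and $\delta\to0$.*

*Proof.* Mixing a posterior that satisfies (6) with the uniform distribution, with weight $\delta$, gives an admissible $\nu$. This changes $D_f$ by $O(\delta)$, which proves the upper bound.

For the lower bound, add a linear function to $f$ and rescale it so that its slopes lie in $[0,1]$. Fix an admissible $\nu$ on $[M']$. Constants below depend only on $f$ and $\nu$.

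For uniform $j\in[M']$, let $a=\sqrt{M'\nu(j)}$, and let $v\mapsto\xi v-\zeta$ be a tangent to $f$ at $a^2$ with $\xi\in[0,1]$. Then $\mathbf Ea^2=1$ and $(\mathbf Ea)^2\ge1-1/t$. With $h=\mathbf E\,\xi a^2$, we have $D_f(\nu)=h-\mathbf E\zeta$. For $w>\max\xi$, Cauchy–Schwarz gives
$$\mathbf E\frac{\xi-h}{w-\xi}=\mathbf E\big[(w-\xi)a^2\big]\ \mathbf E\frac1{w-\xi}-1\ge-\frac1t.\tag{7}$$

Suppose a scheme has $f$-leakage $\epsilon\le D_f(\nu)$. Take independent copies $(\xi_x,\zeta_x)$ for $x\in[M]$, and let $\bar\zeta$ be the average of the $\zeta_x$. Since tangents lie below $f$, the POVM (5) satisfies $S:=\sum_x\xi_xE_x\le\epsilon+\bar\zeta$. Put $\eta=M^{-1/4}$ and $G=(\epsilon+\bar\zeta+\eta-S)^{-1}$.

Define $G_x$ in the same way, but with $\zeta_x$ replaced by its largest possible value. Then $0\le G-G_x\le O(1/(M\eta))\,G$. Given the other variables, $\operatorname{tr}E_xG_x$ is a sum of $\operatorname{rank}E_x$ terms of the form $1/(w-\xi_x)$ with $w>\max\xi$. Summing (7) therefore gives
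$$\mathbf E\operatorname{tr}(S-h)G\ge-d-O(1/(M\eta))\,\mathbf E\operatorname{tr}G .$$
The left side equals $\mathbf E[(\epsilon+\bar\zeta+\eta-h)\operatorname{tr}G]-d$. Finally, $\Omega(d)\le\operatorname{tr}G\le d/\eta$ and $\mathbf E|\bar\zeta-\mathbf E\zeta|=O(M^{-1/2})$. It follows that $\epsilon\ge D_f(\nu)-O(M^{-1/4})$. $\square$

### 3.4. Average leakage and imperfect decoding

Dupuis, Florjanczyk, Hayden and Leung [2010] average the leakage over outcomes. For long uniform messages, this relaxation saves at most a factor of two in leakage.

**Theorem 3.4 (Average leakage).** *Let $X$ be uniform on $[M]$. Suppose $X$ can be decoded with probability $P$ from a ciphertext and an independent $t$-valued key. Then some measurement of the ciphertext alone has an outcome $I$ with*
$$\Delta(p_{XI},p_X\times p_I)\ge\frac12\Big(\frac P{\sqrt t}-\frac1{\sqrt M}\Big).$$

*Remark.* The operator $T$ below is the one in the Holevo–Curlander bounds [Tyson 2009]. The first half of the proof is a noncommutative Khintchine argument; compare [Haagerup and Musat 2007].

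*Proof.* Let $\sigma_{x,k}=\mathbf P\{X=x,K=k\}\,\mathcal E(x,k)$, $\sigma_x=\sum_k\sigma_{x,k}$ and $\rho=\sum_x\sigma_x$. For uniform $s\in\{\pm1\}^M$, put $Y_s=\sum_xs_x(\sigma_x-\rho/M)$ and $W=(\mathbf EY_s^2)^{1/2}$. On the support of $W$, the operators
$$2^{-M-1}(1+Y_sW^{-1})^\dagger(1+Y_sW^{-1})$$
form a POVM with outcome $s$. Complete it arbitrarily on the kernel of $W$. The means of $s_X$ under the joint and the product distribution differ by
$$\tfrac12\,\mathbf E\operatorname{tr}\big[(1+Y_sW^{-1})^\dagger(1+Y_sW^{-1})Y_s\big]=\operatorname{tr}W,$$
because odd moments vanish. So the distance is at least $\frac12\operatorname{tr}W$.

Let $T=(\sum_x\sigma_x^2)^{1/2}=(W^2+\rho^2/M)^{1/2}$. Then $\operatorname{tr}T\le\operatorname{tr}W+M^{-1/2}$. Taking inverses on the support of $T$,
$$\operatorname{tr}T=\sum_x\operatorname{tr}\sigma_x^2T^{-1}\ge\sum_x\|T^{-1/4}\sigma_xT^{-1/4}\|_2^2\ge\sum_{x,k}\|T^{-1/4}\sigma_{x,k}T^{-1/4}\|_2^2 .$$
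The decoding POVMs $\{D_{k,x}\}_x$ satisfy
$$\sum_{x,k}\|T^{1/4}D_{k,x}T^{1/4}\|_2^2\le\sum_{x,k}\operatorname{tr}TD_{k,x}^2\le t\operatorname{tr}T .$$
By Cauchy–Schwarz, $P=\sum_{x,k}\operatorname{tr}\sigma_{x,k}D_{k,x}\le\sqrt t\operatorname{tr}T$. $\square$

## 4. Conclusion

For long uniform messages, one inequality describes the best worst-case guarantee that $t$ keys can provide: every posterior has squared fidelity at least $1-1/t$ with the prior. No scheme improves on its consequences for any Lipschitz $f$-divergence, and BB84 states satisfy it to any fixed accuracy.

Three questions remain. First, the optimal average leakage lies asymptotically between $1/(2\sqrt t)$ and $1/\sqrt t$, and we do not know the constant. Second, we have no reason to think that the quadratic length of the BB84 ciphertext is necessary. Third, we do not know whether polynomial-size circuits can approach $1/\sqrt t$. Such circuits would be a counterpart of explicit Ramanujan graphs.

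## Appendix A. Random labellings of unbiased bases

We prove Theorem 2.4 with $4\delta$ in place of $\delta$. We may assume $h\ge4\delta$, and the hypothesis forces $h\le t-1$. Implicit constants depend only on $t,\gamma,\delta$, and $N$ is large.

Put $d=2^N$, $M=2^n$ and $\eta=2^{-10r}$. Enumerate the $td$ basis vectors as $\varphi_i$, and let $k(i)$ be the basis containing $\varphi_i$. The permutations give each vector a label $x_i\in[M]$, and $P_{k,a}$ projects onto the vectors of basis $k$ with label $a$. Until the last paragraph, we take the labels to be independent and uniform. The operator to be bounded is
$$S=\sum_ib_i\otimes|\varphi_i\rangle\langle\varphi_i|,\qquad b_i=b_{k(i),x_i},\qquad0\le S\le t .$$
For an operator $Y$ and a vector $\psi$ on $\mathbb C^D\otimes\mathbb C^d$, we write $Y_{ij}=\langle\varphi_i|Y|\varphi_j\rangle$ for the $D\times D$ blocks and $\psi_i=\langle\varphi_i|\psi\rangle\in\mathbb C^D$.

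We use four standard inequalities. In (b) and (c), the $X_i$ are independent Hermitian matrices of dimension at most $e^\Lambda$.

- **(a)** [Boucheron et al. 2005, Theorem 2] Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be obtained by resampling the $i$th. For $p\ge2$, $\|Z-\mathbf EZ\|_{L^p}\le O(\sqrt p)\,\|(\sum_i|Z-Z^{(i)}|^2)^{1/2}\|_{L^p}$.
- **(b)** [Tropp 2012, matrix Chernoff] If $0\le X_i\le L$, then $\|\sum X_i\|\le2\|\sum\mathbf EX_i\|+2L\Lambda$ except with probability $e^{-\Lambda}$.
- **(c)** [Tropp 2012, matrix Hoeffding] If $\mathbf EX_i=0$ and $X_i^2\le A_i^2$ for fixed $A_i$, then $\|\sum X_i\|\le4(\Lambda\|\sum A_i^2\|)^{1/2}$ except with probability $2e^{-\Lambda}$.
- **(d)** [Talagrand 1995] In a product space, let $d_T(x,\mathcal A)=\sup_{\|\alpha\|_2\le1}\inf_{x'\in\mathcal A}\sum_{i:x_i\ne x'_i}\alpha_i$. Then $\mathbf P(\mathcal A)\,\mathbf P\{d_T(x,\mathcal A)\ge s\}\le e^{-s^2/4}$.

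We take $\Lambda=2^{r+1}\ge\ln(dD)$.

### A.1. The free model

We compare $S$ with an operator on the free product space [Voiculescu et al. 1992]. Let $L^2$ be the space of functions on $[M]$ with the uniform measure, and let $L_0^2$ be its mean-zero subspace. Define
$$\mathcal F=\mathbb C\Omega\ \oplus\bigoplus_{l\ge1}\ \bigoplus_{k_1,\dots,k_l}(L^2_0)^{\otimes l},$$
where consecutive keys are distinct. Let $Q_k$ project onto the summands with $k_1=k$. Identify $\mathcal F$ with $L^2\otimes(1-Q_k)\mathcal F$, so that $1\otimes v$ corresponds to $v$. Let $\hat P_{k,a}$ multiply the first factor by the indicator of $a$. Put $\hat S_k=\sum_ab_{k,a}\otimes\hat P_{k,a}$ and $\hat S=\sum_k\hat S_k$.

For vectors $v_a$ with mean $v$, we have $\mathbf E_a\langle v_a,b_av_a\rangle\ge\langle v,(\operatorname{hm}_ab_a)v\rangle$. To see this, average the inequality $\langle v_a,b_av_a\rangle\ge2\operatorname{Re}\langle v_a,w\rangle-\langle w,b_a^{-1}w\rangle$ with $w=(\operatorname{hm}_ab_a)v$. Consequently,
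$$\hat S_k\ge(\operatorname{hm}_ab_{k,a})\otimes(1-Q_k).\tag{8}$$

Let $\mathcal F^k$ be spanned by $\Omega$ and the summands whose *last* key is not $k$. Then also $\mathcal F=\mathcal F^k\otimes L^2$. In this decomposition, $\hat S$ is the direct sum over $a\in[M]$ of the operators
$$K_{k,a}=K_k+b_{k,a}\otimes|\Omega\rangle\langle\Omega|,\qquad K_k=\sum_{k'\ne k}\hat S_{k'}+\hat S_k(1-|\Omega\rangle\langle\Omega|),$$
acting on $\mathbb C^D\otimes\mathcal F^k$. The projectors $Q_{k'}$ for $k'\ne k$, together with $Q_k+|\Omega\rangle\langle\Omega|$, are mutually orthogonal and sum to $1$. So (8) and the hypothesis give
$$h\le K_k\le K_{k,a}\le t .$$

For $0\le\lambda\le h-2\delta$, define $\omega_k=\langle\Omega|(K_k-\lambda)^{-1}|\Omega\rangle^{-1}$. Then $h-\lambda\le\omega_k\le t$. By the Schur complement formula,
$$g_{k,a}:=\langle\Omega|(K_{k,a}-\lambda)^{-1}|\Omega\rangle=(b_{k,a}+\omega_k)^{-1}.$$
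The mean $G=\mathbf E_ag_{k,a}=\langle\Omega|(\hat S-\lambda)^{-1}|\Omega\rangle\ge1/t$ does not depend on $k$. Compressing $(\hat S-\lambda)(\hat S-\lambda)^{-1}=1$ to $\Omega$ gives $\sum_k(1-\omega_kG)-\lambda G=1$, that is,
$$\lambda+\sum_k\omega_k=(t-1)G^{-1}.\tag{9}$$

**Lemma A.1 (An identity for eigenvectors).** *There are Hermitian matrices $c_{k,a}(\lambda)$, of norm $O(1)$ and $O(1)$-Lipschitz on $[0,h-2\delta]$, with $\mathbf E_ac_{k,a}=0$ and the following property. For any labelling, if $S\psi=\lambda\psi$ with $\lambda\in[0,h-2\delta]$, and $u_i=(b_i+\omega_{k(i)})\psi_i$, then*
$$\|\psi\|^2=\sum_i\langle u_i,c_{k(i),x_i}u_i\rangle .$$

*Proof.* Let a dot denote differentiation in $\lambda$. We have $\dot G=-\mathbf E_ag_{k,a}\dot\omega_kg_{k,a}$, and (9) gives
$$1=-\sum_k\dot\omega_k-(t-1)G^{-1}\dot GG^{-1}.$$
By (9) and the eigenvalue equation, $\sum_iu_i\otimes\varphi_i=(t-1)G^{-1}\psi$. Hence
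$$\|\psi\|^2=-\sum_i\big(\langle\psi_i,\dot\omega_{k(i)}\psi_i\rangle+\langle\psi_i,G^{-1}\dot Gu_i\rangle\big).$$
Since $\psi_i=g_{k(i),x_i}u_i$, we can take $c_{k,a}$ to be the Hermitian part of $-g_{k,a}\dot\omega_kg_{k,a}-g_{k,a}G^{-1}\dot G$. Its mean is $\dot G-\dot G=0$. The bounds hold because $\lambda$ is at distance at least $2\delta$ from the spectra involved. $\square$

### A.2. Comparison of matrix entries

**Lemma A.2 (Alternating words).** *Let $k_0,\dots,k_{l+1}$ be keys, with consecutive ones distinct. Let $W_j=P_{k_j,a_j}-1/M$, and let $\varphi,\varphi'$ belong to bases $k_0,k_{l+1}$. Then $Z=\langle\varphi|W_1\cdots W_l|\varphi'\rangle$ satisfies*
$$\|Z\|_{L^N}\le\big(O(l\sqrt N)\big)^ld^{-\gamma/2}.$$

*Proof.* Let $\beta_l$ be the largest such norm over words of length at most $l$. Then $\beta_0\le d^{-\gamma/2}$. Resampling $x_i$ and telescoping gives
$$|Z-Z^{(i)}|\le\sum_{j:k_j=k(i)}|\langle\varphi|W_1\cdots W_{j-1}|\varphi_i\rangle|\ |\langle\varphi_i|W^{(i)}_{j+1}\cdots W^{(i)}_l|\varphi'\rangle| .$$
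For fixed $j$, the first factors have $\ell_2$ norm at most $1$ in $i$. The maximum over $i$ of the second factors has $L^N$ norm at most $d^{1/N}\beta_{l-1}=2\beta_{l-1}$. By (a), $\|Z-\mathbf EZ\|_{L^N}=O(l\sqrt N)\beta_{l-1}$.

For the mean, write
$$Z=\sum_{i:k(i)=k_1}\langle\varphi|\varphi_i\rangle\,(1_{x_i=a_1}-1/M)\,Z_i,\qquad Z_i=\langle\varphi_i|W_2\cdots W_l|\varphi'\rangle .$$
Since $Z_i^{(i)}$ is independent of $x_i$, we may replace $Z_i$ by $Z_i-Z_i^{(i)}$ inside the expectation. Telescoping in the other direction gives
$$|Z_i-Z_i^{(i)}|\le\sum_{j\ge3:\,k_j=k_1}|\langle\varphi_i|W_2^{(i)}\cdots W^{(i)}_{j-1}|\varphi_i\rangle|\ |\langle\varphi_i|W_{j+1}\cdots W_l|\varphi'\rangle| .$$
Bound the first factor by its maximum over $i$, and apply Cauchy–Schwarz to the remaining sum over $i$. This gives $|\mathbf EZ|\le2l\beta_{l-1}$, and the lemma follows by induction. $\square$

Let $\Pi$ be the spectral projector of $S$ on $[0,h-\delta]$, and let $\Gamma(\lambda)$ be the inverse of $S-\lambda$ on the range of $1-\Pi$, extended by zero. Call a labelling *regular* if, for all $i,j$ and all $\lambda\in[0,h-2\delta]$,
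$$\|\Pi_{ii}\|\le\eta,\qquad\|\Gamma(\lambda)_{ij}-1_{i=j}\,g_{k(i),x_i}\|\le\eta.\tag{10}$$

**Lemma A.3.** *If $c$ is small enough, a labelling is regular with probability at least $1-1/d$.*

*Proof.* Let $l_1=C_1r$ and $l_2=C_2r$, for integer constants $C_1\le C_2$ chosen below. We first show that, with probability at least $1-1/d$, for all $l\le l_2$ and all $i,j$,
$$\big\|((1-S/t)^l)_{ij}-1_{i=j}\langle\Omega|(1-K_{k(i),x_i}/t)^l|\Omega\rangle\big\|\le d^{-\gamma/4}.\tag{11}$$

Expand the power into at most $(1+tM)^l$ products of projectors, with matrix coefficients of norm at most $1$. Using $P_{k,a}P_{k,a'}=1_{a=a'}P_{k,a}$, write each product as a combination of alternating words in the operators $P_{k,a}-1/M$. The absolute values of the scalar coefficients sum to at most $2^l$. The same expansion holds for $\hat S$.

In the $(i,j)$ entry of a word, a first letter with key $k(i)$ acts as a scalar of modulus at most $1$. So does a last letter with key $k(j)$. After these letters are removed, Lemma A.2 applies, with one exception: $k(i)=k(j)=k$ and the word is empty or is a single letter with key $k$.

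In the free model, the exceptional words act on $\Omega\otimes L^2\subset\mathcal F^k\otimes L^2$ by multiplication, and all other words compress to zero there. So the exceptional words produce exactly the subtracted term of (11).

For the other words, we use Markov's inequality with a factor $32$ and a union bound over at most $(tM)^{l_2+1}(td)^2$ entries. They contribute at most $2^{O(C_2r^2)}d^{-\gamma/2}$ in total. Since $r^2\le c^2N$, this proves (11) when $c$ is small in terms of $C_2$.

Next, $\Pi\le\big((t-S)/(t-h+\delta)\big)^{l_2}$. As $K_{k,a}\ge h$, (11) gives
$$\max_i\|\Pi_{ii}\|\le(1-\delta/t)^{l_2}+t^{l_2}d^{-\gamma/4}.$$
Consider the polynomial $\sum_{l<l_1}(t-s)^l/(t-\lambda)^{l+1}$ in $s$. On $[h-\delta,t]$ it is within $(1-\delta/t)^{l_1}/\delta$ of $1/(s-\lambda)$, and on $[0,t]$ it is at most $l_1t^{l_1}$. Applying (11) to it bounds the second quantity in (10) by
$$\frac2\delta(1-\delta/t)^{l_1}+l_1t^{l_1}\big(\max_i\|\Pi_{ii}\|+d^{-\gamma/4}\big).$$
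Choosing first $C_1$, then $C_2$, and then $c$ makes both bounds at most $\eta$. $\square$

### A.3. Excluding small eigenvalues

Regularity allows small eigenvalues, provided their eigenvectors are spread out. We exclude them by resampling the labels in small groups. Within each group, an eigenvector is then expressed through a subspace that is independent of the original labels there. The mean-zero terms of Lemma A.1 cancel on such a subspace.

**Lemma A.4.** *With probability $1-o(1)$, $\lambda_{\min}(S)>h-2\delta$.*

*Proof.* Give each index an independent uniform colour from $[4^r]$. A *group* $J$ consists of the indices with a given basis $k$ and a given colour, so there are $t4^r$ groups.

Let $x'$ be an independent labelling, and put $b_i'=b_{k(i),x_i'}$. Let $x^J$ equal $x'$ on $J$ and $x$ elsewhere, and define $S^J,\Pi^J,\Gamma^J$ from $x^J$. The labelling $x^J$ is independent of $J$. Given $x^J$ and $J$, the labels $(x_i)_{i\in J}$ are independent and uniform. By Lemma A.3, all the $x^J$ are regular with probability $1-o(1)$.

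**Claim.** *With probability $1-o(1)$, for every group $J$ and every $\lambda\in[0,h-2\delta]$,*
$$\big\|\big(\Gamma^J_{ij}-1_{i=j}(b_i'+\omega_k)^{-1}\big)_{i,j\in J}\big\|=O(2^{-r/2}),\tag{12}$$
$$\Big\|\sum_{i\in J}\Pi^J\Big((b_i'+\omega_k)\,c_{k,x_i}\,(b_i'+\omega_k)\otimes|\varphi_i\rangle\langle\varphi_i|\Big)\Pi^J\Big\|=O(2^{-4r}).\tag{13}$$

Both matrices are $O(1)$-Lipschitz in $\lambda$, so it suffices to consider a grid of spacing $2^{-4r}$. For one group and one grid point, we condition on a regular $x^J$ and bound the failure probability by $2^{O(r)}e^{-\Lambda}$. A union bound then proves the claim.

For (12), let $Y$ have blocks $\Gamma^J_{ij}-1_{i=j}\,g_{k,x_i^J}$, with $i,j$ ranging over all of basis $k$. Then $\|Y\|=O(1)$ and every block has norm at most $\eta$. The set $J$ contains each index independently with probability $4^{-r}$.

Fix a set $I$ of indices. Apply (b) to the matrices $1_{j\in J}\bigoplus_iY_{ij}Y_{ij}^\dagger$ for $j\notin I$. It shows that every block row of $Y$, restricted to $J\setminus I$, has squared norm $O(4^{-r}+\eta^2\Lambda)=O(4^{-r})$. The set $J\cap I$ is independent of $J\setminus I$. A second application of (b), to the selection of these rows, gives
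$$\|Y_{J\cap I,\,J\setminus I}\|^2=O(4^{-r}\Lambda)=O(2^{-r}),$$
except with total probability $2e^{-\Lambda}$.

The off-diagonal part $Y^\circ_{JJ}$ of $Y_{JJ}$ is four times the average of $Y_{J\cap I,J\setminus I}$ over a uniform $I$. By convexity, $\mathbf E(\|Y^\circ_{JJ}\|-C'2^{-r/2})_+=O(e^{-\Lambda})$ for a constant $C'$. Markov's inequality gives (12), since the diagonal blocks have norm at most $\eta$.

For (13), condition also on $J$. The summands are independent and have mean zero. By (10), the square of the $i$th summand is at most $O(\eta)\,\Pi^J(1\otimes|\varphi_i\rangle\langle\varphi_i|)\Pi^J$. These bounds sum to at most $O(\eta)$. So (c) gives norm $O(\sqrt{\eta\Lambda})=O(2^{-4r})$, which proves the claim.

Now suppose that $S\psi=\lambda\psi$ with $\|\psi\|=1$ and $\lambda\le h-2\delta$. For each group,
$$(S^J-\lambda)\psi=\sum_{j\in J}(b_j'-b_j)\psi_j\otimes\varphi_j .$$
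Apply $\Gamma^J$, take the component $i\in J$, and use (12). We obtain
$$\psi_i=(\Pi^J\psi)_i+(b_i'+\omega_k)^{-1}(b_i'-b_i)\psi_i+e_i,\qquad\sum_{i\in J}\|e_i\|^2=O(2^{-r})\sum_{i\in J}\|\psi_i\|^2 .$$
Multiplying by $b_i'+\omega_k$ gives $u_i=(b_i'+\omega_k)\big((\Pi^J\psi)_i+e_i\big)$. By (13),
$$\sum_{i\in J}\langle u_i,c_{k,x_i}u_i\rangle\le O(2^{-4r})+O(2^{-r/2})\sum_{i\in J}\|\psi_i\|^2 .$$
Sum over the $t4^r$ groups and use $\sum_i\|\psi_i\|^2=t$. Lemma A.1 then gives $1=O(2^{-r/2})$, a contradiction. $\square$

### A.4. The failure probability

*Proof of Theorem 2.4.* Let $\mathcal A$ be the set of regular labellings with $\lambda_{\min}(S)>h-2\delta$. By Lemmas A.3 and A.4, $\mathbf P(\mathcal A)\ge1/2$. We first show that every labelling in $\mathcal A$ tolerates deletions:
$$\sum_{i\notin L}b_i\otimes|\varphi_i\rangle\langle\varphi_i|\ge h-3\delta\qquad\text{whenever }|L|\le2^{5r}.\tag{14}$$

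Take $\lambda=h-3\delta$. By (10), the blocks of $(S-\lambda)^{-1}\Pi$ have norm at most $\eta/\delta$. So the blocks of $(S-\lambda)^{-1}$ are within $O(\eta)$ of $1_{i=j}(b_i+\omega_{k(i)})^{-1}$. Since $\omega_k\ge3\delta$ and $b_i\le1$,
$$\big\|\big(b_i^{1/2}((S-\lambda)^{-1})_{ij}\,b_j^{1/2}\big)_{i,j\in L}\big\|\le\frac1{1+3\delta}+O(\eta|L|)<1 .$$
This implies $\sum_{i\in L}b_i\otimes|\varphi_i\rangle\langle\varphi_i|\le S-\lambda$, which is (14).

Next, let $x$ be a labelling for which some unit vector has $\langle\psi,S\psi\rangle<h-4\delta$. Put
$$L=\{i:\|\psi_i\|^2>t2^{-5r}\},\qquad\alpha_i=\|\psi_i\|^2\,1_{i\notin L}.$$
Then $|L|\le2^{5r}$ and $\|\alpha\|_2^2\le t^22^{-5r}$. By (14), every $x'\in\mathcal A$ satisfies $\sum_{i:x_i\ne x_i'}\alpha_i\ge\delta$. So by (d), such labellings $x$ have probability at most $2\exp(-\delta^22^{5r}/(4t^2))$.

Finally, uniform permutations correspond to conditioning on each label occurring $d/M$ times in each basis. For one basis, this is the most likely of at most $(d+1)^M$ vectors of counts. The conditioning event therefore has probability at least $(d+1)^{-tM}\ge\exp(-O(N2^r))$. For large $N$, the conditional failure probability is below $\exp(-2^r)$. $\square$
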